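# Dynamic Programming for Minimum-Cost Maximal Packings of a Multidimensional Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one knapsack constraint, a cheapest inclusion-wise maximal packing can be found as fast as Bellman's dynamic program (DP) solves the ordinary knapsack problem. We ask whether this remains true for a fixed number $d$ of constraints, where Bellman's DP takes $O(nV)$ time for $n$ items and $V=\prod_j(C_j+1)$ states. For $d=2$ and $d=3$ we give a Las Vegas algorithm that matches this bound up to a polylogarithmic factor. For every $d$ we match it deterministically, provided that each capacity is at least a constant fraction of the corresponding total weight. We then prove that these results do not extend to all instances for *pure* DPs, which combine costs by minima and additions in a pattern fixed by the weights and capacities. For $d\ge8$ such DPs can need $\Omega(n^{(\lfloor d/2\rfloor-1)/2-\varepsilon}V)$ operations. With $k^2$ constraints, $k\ge4$, they can need $\Omega(V^{2-2/k})$ operations on only $O(V^{2/k})$ items, so maximality nearly squares their size.

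## 1. Introduction

An instance of the *Multidimensional Knapsack Problem* (MKP) consists of items $I=\{1,\dots,n\}$ with profits $p_i\ge0$ and weight vectors $w_i\in\mathbb Z_{\ge0}^d$, and a capacity vector $C\in\mathbb Z_{>0}^d$. With vectors compared componentwise, the problem reads

$$\max\Big\{\sum_{i\in I}p_ix_i:\ \sum_{i\in I}w_ix_i\le C,\ x\in\{0,1\}^n\Big\}.$$

Bellman's recursion [2, 15] solves it in $O(nV)$ time, where $V=\prod_{j=1}^d(C_j+1)$. We write $p(S)$ and $w(S)$ for sums over $S\subseteq I$, and $W=w(I)$.

**Definition 1 (Maximal Packing).** A set $S\subseteq I$ is a *packing* if $w(S)\le C$. Its *residual* is $C-w(S)$. It is *maximal* if no proper superset is a packing.

**Definition 2 ($d$-MCMKP).** The *$d$-dimensional Minimum-Cost Maximal Knapsack Packing* problem treats the $p_i$ as costs and asks for a maximal packing $S$ minimizing $p(S)$. The optimal value is denoted by OPT.

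In scheduling terms, jobs consume several resources, such as time, money and energy, and a worker may stop only when no remaining job can be afforded.

We assume that every item fits on its own and that $I$ is not a packing. Hence $\sigma:=\max_jW_j/C_j$ satisfies $1<\sigma\le n$. The number $d$ is fixed, hidden constants may depend on it, and arithmetic operations take unit time.

Furini, Ljubić and Sinnl [8] solved the case $d=1$ in $O(nC)$ time and $O(n+C)$ space. With one constraint, maximality therefore adds nothing to the cost of Bellman's DP. Their argument uses the lightest item left out of the solution, and for $d\ge2$ there need not be one. Enumerating $d-1$ coordinates of the residual, up to their position among the item weights, and running their sweep on the last coordinate takes $O(n^dV)$ time. Solving one knapsack problem per residual takes $O(nV^2)$ time. We ask how much of this overhead is necessary.

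**Literature Overview** The one-dimensional problem goes back to the Lazy Bureaucrat Problem of Arkin et al. [1]. Gourvès et al. [9] gave an FPTAS for $p=w$. For general costs, the algorithm of [8] improved an $O(n^2C)$ algorithm from [7], and Ciccarelli et al. [5] recently proved strong inapproximability results. With several constraints, Gurski and Rehs [10] enumerate the maximal packings of special instances that can be represented by graphs. We know of no earlier study of pseudo-polynomial algorithms for the general $d$-MCMKP.

Our algorithms use the folklore divide-and-conquer method for removing items from a knapsack table. One of them adds $\varepsilon$-nets [11], the Clarkson–Shor technique [6] and a bound on empty orthants [3, 14], in the spirit of shallow cuttings [16]. Our lower bound uses the following standard model and its parse-tree method [12, 13].

**Definition 3 (Pure DP).** A *pure DP* for given weights and capacities is a circuit of binary $\min$ and $+$ gates, with inputs $p_1,\dots,p_n$ and constants, that outputs OPT for every $p\ge0$. Its *size* is its number of gates.

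The DP of [8] is pure. So are the two straightforward methods above and, once the random choices are fixed, both of our algorithms.

**Our Contribution** We prove three results.

1. The $d$-MCMKP can be solved deterministically in $O(\sigma^dnV)$ time. For constant $\sigma$, the optimal value is obtained in $O(nV)$ time and $O(n+V)$ space, which extends both bounds of [8] to every $d$. The customary benchmarks, with capacities of 25%, 50% or 75% of the total weight [4, 8], have constant $\sigma$.
2. For $d\ge2$ it can be solved in expected time $O(\sigma^{\lfloor d/2\rfloor-1}nV\log^{2d+2}n)$. With two or three constraints, maximality thus costs only a polylogarithmic factor on every instance.
3. For pure DPs, the worst-case overhead is polynomial from $d=8$ on, and the exponent of $n$ must grow linearly with $d$. As $d$ grows, the exponent of $V$ in the bound $O(nV^2)$ becomes optimal.

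The third result is unconditional, but it does not apply to algorithms that subtract costs or branch on them.

Section 2 collects solution properties, and Section 3 presents the algorithms. Section 4 proves the lower bound, Section 5 treats minimal covers, and Section 6 concludes.

## 2. Solution Properties for the $d$-MCMKP

Let $[a,b]$ denote the box of integer vectors between $a$ and $b$. For $r\in[0,C]$, the *forced set* is $F(r)=\{i\in I:w_i\le r\}$. Definition 1 gives the following.

**Property 1.** *A packing $S$ with residual $r$ is maximal if and only if $F(r)\subseteq S$.*

Hence only residuals with $r+w(F(r))\le C$ can occur, and we call them *admissible*. This condition replaces the bound given by the critical item of [8]. All values $w(F(r))$ and $p(F(r))$ are $d$-dimensional prefix sums, so they can be computed in $O(n+V)$ time.

For $X\subseteq I$ and $y\in\mathbb Z^d$, let

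$$M_X[y]=\min\{p(S\setminus X):\ X\subseteq S\subseteq I,\ w(S)=C-y\},$$

with $\min\emptyset=\infty$. By Property 1,

$$\mathrm{OPT}=\min_{r\text{ admissible}}\ \big\{p(F(r))+M_{F(r)}[r]\big\}.\tag{1}$$

The only finite entry of $M_I$ is $M_I[C-W]=0$. For $i\in X$, distinguishing whether $i\in S$ gives

$$M_{X\setminus\{i\}}[y]=\min\{M_X[y]+p_i,\ M_X[y-w_i]\}.\tag{2}$$

We say that (2) *releases* item $i$.

We store only entries of $M_X$ in the box $[-w(X),C-w(X)]$, which has $V$ points. This suffices for two reasons. Entries with $y\not\le C-w(X)$ are infinite. Moreover, if $y\ge-w(X\setminus\{i\})$, then both indices on the right of (2) are at least $-w(X)$. A table is *known* on a box if its stored entries in that box have been computed.

**Lemma 1.** *Let $Y\subseteq X$, and let $M_X$ be known on $[a-w(X\setminus Y),b]$. Then $M_Y$ can be computed on $[a,b]$ in $O(|X\setminus Y|+1)$ passes, each over at most*

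$$\prod_{j}\min\{C_j+1,\ b_j-a_j+w_j(X\setminus Y)+1\}$$

*entries.*

*Proof.* Release the items of $X\setminus Y$ one at a time. For each intermediate set $Z$, compute $M_Z$ on $[a-w(Z\setminus Y),b]$. By (2), this uses only entries computed in the previous pass. □

In particular, any single table can be computed in full from $M_I$ in $O(nV)$ time.

## 3. Two Dynamic Programming Algorithms for the $d$-MCMKP

For $d=1$ the forced sets form a chain, and one sequence of releases visits them all. For $d\ge2$ there can be far more than $n$ of them. We compensate by computing most tables only on small boxes. Optimal packings can be recovered by storing the choices made in (2), at the cost of more space.

### 3.1 An $O(nV)$ Algorithm for Proportional Capacities

**Proposition 1.** *OPT can be computed deterministically in $O(\sigma^dnV)$ time and $O(n+\sigma^dV)$ space.*

*Proof.* Give item $i$ the mass $\theta_i=1/n+\sum_kw_{ik}/(\sigma C_k)$. For $v\in\{0,\dots,C_j\}$ put

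$$G_j(v)=\frac1{d+2}\Big(\frac{v+1}{C_j+1}+\sum_{i:\,w_{ij}\le v}\theta_i\Big)\in(0,1].$$

The level sets of $\lceil2^tG_j\rceil$ partition $\{0,\dots,C_j\}$ into at most $\min\{2^t,C_j+1\}$ intervals. Products of these intervals are the *cells of level $t$*. They form a tree with root $[0,C]$, in which each cell has at most $2^d$ children.

Let $[a,b]$ be a cell of level $t$, and let $U=F(b)\setminus F(a)$. Each $i\in U$ satisfies $a_j<w_{ij}\le b_j$ for some $j$, and $G_j(b_j)-G_j(a_j)<2^{-t}$ for all $j$. Hence $U$ has mass below $d(d+2)2^{-t}$, and

$$|U|=O(n2^{-t}),\qquad w_j(U)=O(\sigma C_j2^{-t}),\qquad b_j-a_j=O(C_j2^{-t}).$$

For this cell we compute $M_{F(b)}$ on $[a-w(U),b]$. At the root this is a part of $M_I$. For a child $[a',b']$ we release $F(b)\setminus F(b')\subseteq U$. Lemma 1 requires the parent's table on $[a'-w(F(b)\setminus F(a')),b']$, which lies in $[a-w(U),b]$.

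We stop at level $\lceil\log_2(d(d+2)n)\rceil$. There $U=\emptyset$, so $F(r)=F(b)$ throughout each cell, and the tables contain all entries needed in (1).

Processing all children of cells of level $t$ takes time

$$O\Big(n2^{-t}\prod_j\min\{2^t,C_j+1\}\,(1+\sigma C_j2^{-t})\Big)=O(2^{-t}\sigma^dnV).$$

Summing over $t$ gives the time bound. A depth-first traversal keeps, for each level $t$, one list $U$ and one table with $O(1+2^{-t}\sigma^dV)$ entries. This gives the space bound. □

### 3.2 An Algorithm for Arbitrary Capacities

**Proposition 2.** *For $d\ge2$, a Las Vegas algorithm solves the $d$-MCMKP in expected time $O(\sigma^{\lfloor d/2\rfloor-1}nV\log^{2d+2}n)$.*

We use one geometric result.

**Lemma 2** ([14], building on [3]). *Let $d\ge2$, and consider $z$ points in $\mathbb R^d$ with distinct coordinates on each axis. Among the orthants $\prod_j(-\infty,a_j)$, $a_j\in\mathbb R\cup\{\infty\}$, that contain none of the points, $O((z+1)^{\lfloor d/2\rfloor})$ are inclusion-wise maximal.*

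**Fixing the scales** Partition $\{0,\dots,C_j\}$ into $[0,\lfloor C_j/n\rfloor]$ followed by consecutive intervals of the form $[v,\min\{2v,C_j\}]$. The products partition $[0,C]$ into $O(\log^dn)$ boxes, which we treat separately.

Fix one box $[\underline r,\overline r]$. Let $J=F(\overline r)$ and $K_j=(C_j+1)/(\overline r_j+1)\ge1$. Call $i\in J$ *$j$-active* if $w_{ij}>\underline r_j$, and let $n_j$ be the number of such items.

**Property 2.** *We have $n_j\le2\sigma K_j$. If $r\in[\underline r,\overline r]$ is admissible, then $F(r)$ contains at most $2K_j$ items that are $j$-active.*

Indeed, if $\underline r_j\ge1$, every $j$-active item has $w_{ij}\ge(\overline r_j+1)/2$, and we use $W_j\le\sigma C_j$ and $w_j(F(r))\le C_j$. If $\underline r_j=0<\overline r_j$, then $\overline r_j+1\le2C_j/n$, so $2K_j\ge n$. If $\overline r_j=0$, no item is $j$-active.

**Corners** Give the $j$-active items ranks $\pi_j(i)=1,\dots,n_j$ in non-decreasing order of $w_{ij}$. Put $\pi_j(i)=0$ for the other items of $J$. For $a\in\prod_j\{1,\dots,n_j+1\}$ let

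$$X(a)=\{i\in J:\ \pi_j(i)<a_j\text{ for all }j\}.$$

For $r$ in the box we have $F(r)=X(a(r))$, where $a_j(r)-1$ is the number of $j$-active items with $w_{ij}\le r_j$.

Call $a$ a *corner* if, for every $j$ with $a_j\le n_j$, the item $i$ with $\pi_j(i)=a_j$ satisfies $\pi_k(i)<a_k$ for all $k\ne j$. These items are the *stoppers* of $a$. They are distinct and lie outside $X(a)$. For $R\subseteq J$, an *$R$-corner* is a corner whose stoppers all belong to $R$.

To *raise* $a$ against $R$, we take $j=1,\dots,d$ in turn and increase $a_j$ as far as possible without adding an item of $R$ to $X(a)$. This takes $O(n)$ time. The result is an $R$-corner, because a stopper remains one when other coordinates increase.

Let $\tau=\lfloor\log_2n\rfloor$ and $\lambda=\lceil2\ln(4(n+1)^{2d+1})\rceil$. For $0\le t\le\tau$, let $R_t$ contain each item of $J$ independently with probability $2^{-t}$.

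**Lemma 3.** *Let $k_j=2K_j+\lambda2^t$. Let $N_t$ be the number of $R_t$-corners $a$ for which $X(a)$ contains at most $k_j$ items that are $j$-active, for every $j$. Then*

$$\mathbb E N_t=O\Big(\min\{\sigma,n2^{-t}\}^{\lfloor d/2\rfloor}\prod_j\frac{k_j}{2^t}\Big).$$

*Proof.* Draw a second sample $Q$, which contains each $i\in J$ independently with probability

$$q_i=\max\{1/k_j:\ i\text{ is }j\text{-active}\}\le1/2,$$

where $\max\emptyset=0$. By Property 2, $\mathbb E|Q|\le\sum_jn_j/k_j\le d\min\{\sigma,n2^{-t}\}$.

Let $a$ be a corner that obeys the bounds $k_j$, and let $Z=\{j:a_j\le n_j\}$. Then $\sum_{i\in X(a)}q_i\le d$. Since $1-q\ge4^{-q}$ on $[0,1/2]$,

$$\Pr[a\text{ is a }Q\text{-corner and }X(a)\cap Q=\emptyset]\ \ge\ 4^{-d}\prod_{j\in Z}\frac1{k_j}.$$

On the other hand, as $k_j\ge2^t$,

$$\Pr[a\text{ is an }R_t\text{-corner}]=2^{-t|Z|}\le\prod_{j=1}^d\frac{k_j}{2^t}\cdot\prod_{j\in Z}\frac1{k_j}.$$

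Summing over $a$ bounds $\mathbb EN_t$ by $4^d\prod_j(k_j/2^t)$ times the expected number of $Q$-corners with $X(a)\cap Q=\emptyset$.

Replace the zero ranks by distinct negative numbers, and read $a_j=n_j+1$ as $\infty$. These corners then become distinct maximal empty orthants for the points $\pi(i)$, $i\in Q$. Lemma 2 completes the proof, because a sum of independent indicators satisfies $\mathbb E(|Q|+1)^c=O((\mathbb E|Q|+1)^c)$ for each fixed integer $c$. □

**Algorithm 1** (for one box; $r$ ranges over its admissible residuals).

1. Draw $R_0,\dots,R_\tau$.
2. For each $r$, start from $a(r)$ and raise it successively against $R_0,\dots,R_\tau$. Call the resulting corners $a^0(r),\dots,a^\tau(r)$. Put $X_t(r)=X(a^t(r))$ and $X_{\tau+1}(r)=J$.
3. Return to Step 1 if $|X_{t+1}(r)\setminus X_t(r)|>\lambda2^t$ for some $r$ and $t$, or if Step 4 would exceed the budget given below.
4. Compute $M_J$ in full. For $t=\tau,\dots,0$ and each *distinct* corner $a^t(r)$, compute $M_{X_t(r)}$ on $[-\lambda2^t\overline r,\overline r]$ from $M_{X_{t+1}(r)}$.
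5. Return $\min_r\{p(F(r))+M_{X_0(r)}[r]\}$.

*Proof of Proposition 2.* Since $R_0=J$, we have $X_0(r)=F(r)$. Each computation in Step 4 releases at most $\lambda2^t$ items, all of weight at most $\overline r$. Lemma 1 therefore needs the previous table only on $[-\lambda2^{t+1}\overline r,\overline r]$, where it is known. By (1), the minimum of the values returned for all boxes is OPT.

Consider the first test in Step 3. For $t<\tau$, the set $X_{t+1}(r)\setminus X_t(r)$ has the form $X(a')\setminus X(a)$ and avoids $R_{t+1}$. A fixed set of more than $\lambda2^t$ items avoids $R_{t+1}$ with probability at most $e^{-\lambda/2}$, and there are at most $(n+1)^{2d+1}$ triples $(a,a',t)$. For $t=\tau$ the test cannot fail, since $n\le\lambda2^\tau$. It thus fails with probability at most $1/4$.

If it is passed, then $|X_t(r)\setminus F(r)|\le\lambda2^t$. By Property 2, every corner $a^t(r)$ is then counted by $N_t$. By Lemma 1, its table costs

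$$O\Big(\lambda2^t\,V\prod_j\min\{1,\,3\lambda2^t/K_j\}\Big).$$

The small size of these tables cancels the product in Lemma 3, because

$$\frac{k_j}{2^t}\,\min\{1,\,3\lambda2^t/K_j\}\le7\lambda .$$

Hence $N_t$ times the cost of one table has expectation

$$O\big(\lambda^{d+1}2^t\min\{\sigma,n2^{-t}\}^{\lfloor d/2\rfloor}V\big)=O\big(\lambda^{d+1}\sigma^{\lfloor d/2\rfloor-1}nV\big).$$

Sum this bound over $t$, add $O(nV)$ for $M_J$, and take four times the result as the budget. By Markov's inequality, both tests are passed with probability at least $1/2$.

With radix sorting to identify equal corners, Steps 1–3 take $O(n\log n)$ time per residual of the box. Their expected total over all boxes is $O(nV\log n)$. Multiplying the budget by the number of boxes proves the claim. □

## 4. A Lower Bound for Pure Dynamic Programming

**Proposition 3.** *Fix integers $m\ge4$ and $D\ge2$, let $d=mD$, and fix $\varepsilon>0$. For arbitrarily large $C_0$ there are instances with all capacities equal to $C_0$ and $n=O(C_0^{2D-2})$ items for which every pure DP has size $\Omega\big(V\,C_0^{(m-1)(D-1)-\varepsilon}\big)$.*

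**Corollary 1.** *There are families of instances, with $n\to\infty$, on which every pure DP has size*

- *(a) $\Omega(n^{(\lfloor d/2\rfloor-1)/2-\varepsilon}V)$, for any fixed $d\ge8$ and $\varepsilon>0$;*
- *(b) $\Omega(V^{2-2/k})$, where $d=k^2$ and $n=O(V^{2/k})$, for any fixed $k\ge4$.*

For (a), take $D=2$, and add a constraint with zero weights and capacity 1 if $d$ is odd. For (b), take $m=D=k$ and $\varepsilon=1$. On the instances in (b), Bellman's recursion solves the ordinary MKP with $O(V^{1+2/k})$ operations.

The proof shows that some gate must remember both a partial weight and most of the final residual.

### 4.1 The Instances

Split the coordinates into $m$ *blocks* of size $D$. Fix a large constant $L$ and put $h=dL$. A *slot* is a triple $s=(j,\ell,\kappa)$ with $1\le j\le d$, $1\le\ell\le L$ and $1\le\kappa\le3h$. It *belongs to* the block containing $j$. There are $N=3h^2$ slots.

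Let $q>N$ be a large prime, and identify the slots with distinct nonzero elements of $\mathbb Z_q$. Fix a bijection $\nu$ from $\{1,\dots,d\}\times\{1,\dots,L\}$ to $\{0,\dots,h-1\}$. Put

$$b=Nq,\qquad B=b^L,\qquad C_0=2B(Nq^2+m^2+2)=\Theta(q^{L+2}).$$

Hidden constants in this section are independent of $q$.

Let $\mathcal A$ be the set of vectors

$$\rho=B\mathbf 1+\sum_{\ell=1}^Lb^{L-\ell}\rho^\ell,$$

where each *digit vector* $\rho^\ell\in\mathbb Z_{\ge0}^D$ has coordinate sum $q-1$. All vectors in $\mathcal A$ have the same coordinate sum, and their entries lie in $[B,2B)$. Also $|\mathcal A|=\Theta(q^{(D-1)L})$ and $|\mathcal A|^m\le q^h$. For $r\in\mathcal A^m$, we write $r|_\beta$ for its restriction to block $\beta$ and $r^\ell_j$ for its $\ell$-th digit in coordinate $j$.

There are four kinds of items. Unspecified weights are zero.

- **Blockers.** For each block, and each minimal $y\in\mathbb Z_{\ge0}^D$ such that $y\le\rho$ holds for no $\rho\in\mathcal A$, there are $C_0+1$ items of weight $y$ on that block.
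- **Anchors.** For each pair of blocks and each $(\rho,\rho')\in\mathcal A^2$, there is one item with weights $\rho$ and $\rho'$ on these blocks.
- **Probes.** There is one item for each slot $s=(j,\ell,\kappa)$, *prefix* of digit vectors $\rho^1,\dots,\rho^{\ell-1}$, *threshold* $\alpha\in\{1,\dots,q\}$ and *label* $x\in\mathbb Z_q$. On the block of $s$, its weight is
$$B\mathbf 1+\sum_{i<\ell}b^{L-i}\rho^i+\alpha b^{L-\ell}e_j.$$
In each coordinate $j'$ outside that block, its weight is
$$\sum_{i=1}^Lb^{L-i}\big(x\,s^{\nu(j',i)}\bmod q\big)<B.$$
- **Fillers.** For each coordinate $j$ and integer $v\in[2B,C_0]$, there is one item of weight $ve_j$.

The vectors $y$ form an antichain in $[0,2B]^D$, so there are $O(C_0^D)$ blockers. There are $O(|\mathcal A|^2)$ anchors, $O(q^2|\mathcal A|)$ probes and $O(C_0)$ fillers. Thus $n=O(C_0^{2D-2})$.

**Property 3.** *For $r\in\mathcal A^m$, the set $F(r)$ consists of the anchors that agree with $r$, one per pair of blocks, and of the probes whose prefix agrees with $r$ and whose threshold satisfies $\alpha\le r_j^\ell$.*

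No blocker or filler is forced. The claim for anchors holds because all vectors in $\mathcal A$ have the same sum. If the prefix of a probe disagrees with $r$, consider the first differing digit vector. The two digit vectors have equal sums, so the probe has a larger digit in some coordinate, and there its weight exceeds $r$. If the prefix agrees, only coordinate $j$ can exceed $r$, and it does so exactly when $\alpha>r_j^\ell$.

For $r\in\mathcal A^m$ and $x\in\mathbb Z_q^N$, define $S(r,x)$ as the union of

- the forced set $F(r)$;
- for each slot $s=(j,\ell,\kappa)$, the *chosen probe* with the prefix of $r$, threshold $r_j^\ell+1$ and label $x_s$;
- one filler per coordinate, selected so that the residual is $r$.

The first two groups contain at most $Nq^2+m^2$ items, each with entries below $2B$. The required filler weights therefore lie in $[2B,C_0]$. By Property 1, $S(r,x)$ is a maximal packing.

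**Property 4.** *The maximal packings that minimize $\|w(S)\|_1$ are exactly those with residual in $\mathcal A^m$.*

Indeed, every packing leaves out a copy of each blocker. On each block, the residual of a maximal packing is therefore at most some vector of $\mathcal A$. Its coordinate sum is largest exactly when equality holds on all blocks, and the packings $S(r,x)$ attain this.

### 4.2 Splitting a Solution at a Gate

Consider a pure DP for this instance. Scaling $p$ by a factor tending to infinity shows that finite constants may be replaced by zero. Each node then *produces* a set of vectors in $\mathbb Z_{\ge0}^n$:

- input $p_i$ produces the $i$-th unit vector;
- the constant $0$ produces the zero vector, and $\infty$ produces nothing;
- a $\min$ gate takes the union, and a $+$ gate takes the sumset.

If the output produces $\Gamma$, then $\mathrm{OPT}=\min_{\gamma\in\Gamma}p\cdot\gamma$. The following fact is standard [12, 13].

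**Lemma 4.** *The support of each $\gamma\in\Gamma$ contains a maximal packing, and $\Gamma$ contains the incidence vector of every maximal packing.*

*Proof.* For the first claim, take costs 0 on the support of $\gamma$ and 1 elsewhere. For the second, take costs 1 on a maximal packing $S$ and $n+1$ elsewhere. Then $\mathrm{OPT}=|S|$, so a minimizing $\gamma$ has its support inside $S$. By the first claim the support is $S$, and the cost $|S|$ makes all nonzero entries equal to 1. □

For each $S=S(r,x)$, fix a parse tree that produces its incidence vector. Such a tree follows one input of each $\min$ gate and both inputs of each $+$ gate. Every item of $S$ labels exactly one leaf.

We select a node of this tree by an argument modelled on tangles [17]. Call $P\subseteq S$

- *rich* if, for some block, it contains all $m-1$ anchors of $S$ involving that block;
- *wide* if, for two different blocks, it contains at least $h$ chosen probes belonging to each.

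Any two rich sets share an anchor. Moreover, **if three sets cover $S$, one of them is wide**. Indeed, each block has at least $3h$ slots, so one of the sets contains $h$ of its chosen probes, and there are at least four blocks.

**Lemma 5.** *The parse tree has a $+$ node with the following property. Let $P_1$ and $P_2$ be the item sets below its children, and let $P_3=S\setminus(P_1\cup P_2)$. Then some part $P_i$ is wide, every $S\setminus P_i$ is wide, and no part is both rich and wide.*

*Proof.* Call $P$ *big* if it is rich and wide, or if $S\setminus P$ is not wide. The set $S$ is big, and a set with at most one item is not.

Two disjoint sets $P,P'$ cannot both be big. They cannot both be rich, so we may assume that $S\setminus P$ is not wide. Then $P$ is wide and $P'$ is not. As $S\setminus P'\supseteq P$ is wide, $P'$ is not big.

Take a lowest node whose item set is big. It is a $+$ node, and none of $P_1,P_2,P_3$ is big. One of them is wide because they cover $S$. □

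Every $S(r,x)$ has one anchor per pair of blocks, one chosen probe per slot and one filler per coordinate. Its *pattern* records the part containing each of these. The number of patterns is constant.

At most one part is rich. Since it is not wide, it contains $h$ or more chosen probes of at most one block. Call this block $\beta_0$, and take the first block if there is none. The pattern determines $\beta_0$.

Group the pairs $(r,x)$ into *classes* according to the gate selected in Lemma 5, the pattern, and the vector $r|_{\beta_0}$.

Let $S=S(r,x)$ and $S'=S(r',x')$ come from one class, with parts $P_i$ and $P'_i$. A *hybrid* is a multiset obtained by taking either $P_i$ or $P'_i$ for each $i=1,2,3$.

**Lemma 6.** *Every hybrid $H$ is a maximal packing without repeated items, and its residual lies in $\mathcal A^m$. On each pair of blocks, this residual agrees with $r$ or $r'$, according to whether $S$ or $S'$ supplies the anchor of that pair.*

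*Proof.* The two parse trees are split at the same gate, so their pieces can be exchanged, and $H$ belongs to $\Gamma$. The same holds for the hybrid $\overline H$ that makes the opposite three choices.

Let $\omega$ be the minimum in Property 4. By Lemma 4, both hybrids contain a maximal packing, so each has total weight at least $\omega$. Their total weights add up to $\|w(S)\|_1+\|w(S')\|_1=2\omega$. All items have nonzero weight, so each hybrid equals the maximal packing that it contains. Its residual lies in $\mathcal A^m$ by Property 4.

As the patterns agree, $H$ has exactly one anchor per pair of blocks. This must be the anchor forced by its residual. □

### 4.3 Counting the Gates

**Lemma 7.** *Every class contains at most $2q^{N-h}$ pairs $(r,x)$.*

*Proof.* Fix a member $(r',x')$ of the class. We count the members $(r,x)$ in two cases.

*Case 1: $r\ne r'$.* Fix $r$, and take a block $\beta$ with $r|_\beta\ne r'|_\beta$. Then $\beta\ne\beta_0$. If the anchors involving $\beta$ lay in different parts, some hybrid would take one of them from $S$ and another from $S'$. By Lemma 6, its residual on $\beta$ would equal both $r|_\beta$ and $r'|_\beta$. Hence they all lie in one part $P_i$. This part is rich, so it contains fewer than $h$ chosen probes of $\beta$.

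Let $\ell$ be the first position at which the digit vectors of $r|_\beta$ and $r'|_\beta$ differ. Choose $j$ in $\beta$ such that the $\ell$-th digit of $r'_j$ exceeds $r_j^\ell$. For more than $2h$ of the slots $s=(j,\ell,\kappa)$, the chosen probe of $S$ lies outside $P_i$. The pattern determines which slots these are.

For such a slot, consider the $q$ probes with the prefix of $r$ and threshold $r_j^\ell+1$. The hybrid $H=P'_i\cup(S\setminus P_i)$ has residual $r'|_\beta$ on $\beta$. By Property 3, it contains all $q$ of them, each exactly once. The set $S\setminus P_i$ contains only the one with label $x_s$. Thus $x_s$ is the unique label whose probe is missing from $P'_i$.

So $r$ and $S'$ determine at least $2h$ entries of $x$. This case contributes at most $|\mathcal A|^mq^{N-2h}\le q^{N-h}$ pairs.

*Case 2: $r=r'$.* Now every hybrid has residual $r$ and contains each item of $F(r)$ exactly once. Comparing $S$ with $P'_i\cup(S\setminus P_i)$ gives

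$$w(P_i)=w(P'_i)\qquad\text{and}\qquad P_i\cap F(r)=P'_i\cap F(r)\qquad(i=1,2,3).$$

Let $P$ be a wide part. Its complement $S\setminus P$ is also wide. For each coordinate $j$, one of these two sets does not contain the filler of $j$. Let $\Sigma_j$ be the set of slots of its chosen probes. The identities above show that the chosen probes with slots in $\Sigma_j$ have the same total weight in coordinate $j$ in $S$ and in $S'$.

For slots belonging to the block of $j$, this weight does not depend on the label. For the other slots, at most $N$ digits smaller than $q$ are added in each position, so there are no carries in base $b=Nq$. Comparing digits gives

$$\sum_{s\in\Sigma_j}A_{(j,i),s}\,(x_s-x'_s)\equiv0\pmod q\qquad(1\le j\le d,\ 1\le i\le L),\tag{3}$$

where $A_{(j,i),s}=0$ if $s$ belongs to the block of $j$, and $A_{(j,i),s}=s^{\nu(j,i)}$ otherwise.

Any $h$ columns of $A$ that belong to one block form an invertible Vandermonde matrix with the rows of that block set to zero. They span all vectors vanishing on those rows. Two such families from different blocks span $\mathbb Z_q^h$. Hence $A$ has full row rank on the slots of any wide set.

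The equations (3) fall into two groups, which use the disjoint sets of slots of $P$ and of $S\setminus P$. Each group is linearly independent by the preceding paragraph. So (3) consists of $h$ independent equations, and this case contributes at most $q^{N-h}$ pairs. □

*Proof of Proposition 3.* There are $|\mathcal A|^mq^N$ pairs $(r,x)$, and each gate accounts for $O(|\mathcal A|)$ classes. By Lemma 7, the number of gates is

$$\Omega\big(|\mathcal A|^{m-1}q^h\big)=\Omega\big(q^{L(d+(m-1)(D-1))}\big).$$

We have $C_0=\Theta(q^{L+2})$ and $V=\Theta(C_0^d)$. Choosing $L$ with $2(d+(m-1)(D-1))/(L+2)\le\varepsilon$ gives the claim. □

## 5. Consequences for Minimal Covers

Given a demand vector $E$ with $0<E_j<W_j$ for all $j$, a *cover* is a set $T$ with $w(T)\ge E$. The complementation of [8] works for every $d$: a set $T$ is an inclusion-wise minimal cover exactly when $I\setminus T$ is a maximal packing for $C=W-E$. Items with $w_i\not\le C$ lie in every cover and can be set aside. Since $p(T)=p(I)-p(I\setminus T)$, we obtain the following.

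**Corollary 2.** *A maximum-profit minimal cover can be found within the time bounds of Propositions 1 and 2, with $V$ and $\sigma$ evaluated at $C=W-E$.*

## 6. Conclusions and Future Work

The one-dimensional result of [8] extends, up to a polylogarithmic factor, to two and three constraints. It extends without loss to any fixed number of constraints when the capacities are proportional to the total weights. For pure DPs it fails from eight constraints on, and with many constraints they can do little better than solving one knapsack problem per residual.

We have not settled whether pure DPs of size $nV\operatorname{polylog}n$ always exist for $4\le d\le7$. For $d\ge8$, the best exponent of $n$ in front of $V$ lies between $(\lfloor d/2\rfloor-1)/2$ and $\lfloor d/2\rfloor$. It is also open whether algorithms that adapt to the costs can avoid the lower bound. Finally, we have not implemented the algorithms, and a comparison of Proposition 1 with integer programming models would be of interest.

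## References

[1] E. M. Arkin, M. A. Bender, J. S. B. Mitchell, and S. S. Skiena. The lazy bureaucrat scheduling problem. *Information and Computation*, 184(1):129–146, 2003.

[2] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[3] J.-D. Boissonnat, M. Sharir, B. Tagansky, and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete & Computational Geometry*, 19:485–519, 1998.

[4] P. C. Chu and J. E. Beasley. A genetic algorithm for the multidimensional knapsack problem. *Journal of Heuristics*, 4:63–86, 1998.

[5] F. Ciccarelli, F. Furini, U. Pferschy, and E. Rener. Inclusion-wise extremal knapsack problems are (mostly) hard to approximate. arXiv:2610.18017, 2026.

[6] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[7] F. Furini, I. Ljubić, and M. Sinnl. ILP and CP formulations for the lazy bureaucrat problem. In *CPAIOR*, LNCS 9075, pages 255–270. Springer, 2015.

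[8] F. Furini, I. Ljubić, and M. Sinnl. An effective dynamic programming algorithm for the minimum-cost maximal knapsack packing problem. *European Journal of Operational Research*, 262(2):438–448, 2017.

[9] L. Gourvès, J. Monnot, and A. T. Pagourtzis. The lazy bureaucrat problem with common arrivals and deadlines: Approximation and mechanism design. In *FCT*, LNCS 8070, pages 171–182. Springer, 2013.

[10] F. Gurski and C. Rehs. Counting and enumerating independent sets with applications to knapsack problems. arXiv:1710.08953, 2017.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[12] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[13] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57:160–194, 2015.

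[14] H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38(3):982–1011, 2008.

[15] H. Kellerer, U. Pferschy, and D. Pisinger. *Knapsack Problems*. Springer, 2004.

[16] J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2(3):169–186, 1992.

[17] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52(2):153–190, 1991.
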